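\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill $\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bda}{\mathbf{a}}
\newcommand{\bdb}{\mathbf{b}}
\newcommand{\bdd}{\mathbf{d}}
\newcommand{\bdf}{\mathbf{f}}
\newcommand{\bdm}{\mathbf{m}}
\newcommand{\bdu}{\mathbf{u}}
\newcommand{\bdv}{\mathbf{v}}
\newcommand{\bdw}{\mathbf{w}}
\newcommand{\bdx}{\mathbf{x}}
\newcommand{\bdy}{\mathbf{y}}
\newcommand{\bdz}{\mathbf{z}}
\newcommand{\bdo}{\mathbf{0}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{A Midpoint Proof of the\\ Tubular Neighborhood Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
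\maketitle

\begin{abstract}
A singular algebraic problem can be regularized by projecting its empirical
data onto a complex analytic manifold on which the solution keeps its
structure.
Zeng's Tubular Neighborhood Theorem states that, near the manifold, this
projection exists, is unique and is locally Lipschitz continuous.
We give a short proof of the theorem in full.
A chart followed by its inverse moves the midpoint of a chord onto the
manifold with a quadratic error.
Comparing two nearest points with that one point yields uniqueness and
Lipschitz continuity in a single inequality.
The proof uses no iteration, inverse function theorem, tangent space or
first order optimality condition.
\end{abstract}

\section{Introduction}

An arbitrarily small error in the data can raise the rank of a matrix, split
a multiple root or destroy a common factor of two polynomials.
Kahan \cite{Kahan} observed that the sensitivity of multiple roots and
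eigenvalues becomes finite when the data are confined to a manifold that
preserves the multiplicities.
Zeng \cite{Zeng} develops this observation into a general method of
regularization, in which empirical data are replaced by the nearest point of
the manifold.
The method rests on the Tubular Neighborhood Theorem
\cite[Theorem 3]{Zeng}, which says that finding the nearest point is a
well-posed problem near any complex analytic manifold.
The proof in \cite{Zeng} goes through a convergence theorem for the
Gauss-Newton iteration, a perturbation bound for Moore-Penrose inverses and a
lemma on parametric least squares problems.

How much of this is needed?
For a convex set, nearest points are unique because the midpoint of two of
them would be nearer still.
In this paper, we adapt that classical argument so that it proves both
uniqueness and Lipschitz continuity for manifolds.
Lemma~\ref{l:mid} obtains an approximate midpoint directly from the definition
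of a manifold, and the proof of Theorem~\ref{t:tnt} places the origin at that
point.
Together they form the entire proof, whose only tools are compactness,
Taylor's formula and inner product algebra.
As a supplement, \S\ref{s:ls} recovers the least squares lemma of \cite{Zeng}.

The statement of the theorem is not new, and shorter proofs than the one in
\cite{Zeng} are available from the real theory, since a complex analytic
manifold is also a real smooth one.
The textbook route applies the inverse function theorem on the normal bundle
\cite{Foote,Lee}; see \cite{DH,LS} for refinements and the appendix of
\cite{Josz} for a recent account.
The most elementary route we know of goes back to Federer
\cite[\S 4]{Fed59} and estimates the angles between chords and normal vectors;
see also \cite{CSW,Shapiro} and \cite[Lemma 2.20]{ILI}.
We compare both with our proof in \S\ref{s:end}.

The ideas we build on have their own history.
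Describing manifolds by local retractions is classical \cite[3.1.20]{Fed69}.
Approximate midpoints belong to the theory of weakly convex sets
\cite{BR,Vial}, and Chavent \cite{Chavent} extends the convex projection
theorem by replacing segments with curved paths.
The closest argument is that of Balashov and Repov\v{s}, who work in uniformly
convex Banach spaces.
They use approximate midpoints to prove uniqueness \cite[Theorem 1.1]{BR} and,
by a second argument, a modulus of continuity of square root order
\cite[Corollary 3.1]{BR}.
Our contribution is to take the midpoint from the retraction and to use it for
two different data points at once, which gives the Lipschitz bound directly.

\section{Preliminaries}

Throughout, $\cU$, $\cV$ and $\cW$ are complex vector spaces, each
isometrically isomorphic to some $\CC^n$ with the Euclidean norm.
We write $\ip{\bdx}{\bdy}$ for the {\em real part} of the Hermitian inner
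product, so that
$\|\bdx-\bdy\|^2=\|\bdx\|^2-2\ip{\bdx}{\bdy}+\|\bdy\|^2$.
All balls have positive radius.
A {\em nearest point} of $\bda$ in a set $\Pi$ is any $\bdx\in\Pi$ such that
$\|\bda-\bdx\|\le\|\bda-\bdz\|$ for all $\bdz\in\Pi$.

As in \cite{Zeng}, a mapping on a set that need not be open is called
holomorphic when it is the restriction of a holomorphic mapping on an open set.
Partial Jacobians are written $\bdf_\bdu$ and $\bdf_\bdv$.
The adjoint of a linear mapping $A$ is $A^\h$.
If $A$ is injective, its Moore-Penrose inverse is $A^\dagger=(A^\h A)^{-1}A^\h$.

\section{Complex analytic manifolds}

We use the notion of manifold in \cite[Definition 1]{Zeng}.
Such a manifold need not be closed or bounded.

\begin{definition}[Complex Analytic Manifold]\label{d:cam}
A set $\Pi\subset\cU$ is a {\em complex analytic manifold} of dimension $m$ if
each of its points lies in an open set $\Sigma\subset\cU$ for which there is a
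bijection $\phi:\Sigma\cap\Pi\rightarrow\Lambda$ onto an open set
$\Lambda\subset\CC^m$, with both $\phi$ and $\phi^{-1}$ holomorphic.
\end{definition}

The following lemma contains everything we need to know about manifolds.

\begin{lemma}[Midpoint Lemma]\label{l:mid}
Let $\bdu$ be a point of a complex analytic manifold $\Pi\subset\cU$.
There are a closed ball $B$ centered at $\bdu$ and a constant $\gamma>0$ such
that $\Pi\cap B$ is compact and, for all $\bdx,\bdy\in\Pi\cap B$, some
$\bdz\in\Pi$ satisfies
\begin{equation}\label{mid}
\|\bdx+\bdy-2\bdz\| ~\le~ \gamma\,\|\bdx-\bdy\|^2.
\end{equation}
\end{lemma}

{\bf Proof.}
Extend a chart $\phi$ at $\bdu$ holomorphically to an open set, and put
$R=\phi^{-1}\circ\phi$.
Since $\Lambda$ is open, $R$ is defined and holomorphic in a neighborhood of a
closed ball $B\subset\Sigma$ centered at $\bdu$.
It maps $B$ into $\Pi$ and fixes each point of $\Pi\cap B$.
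Hence $\Pi\cap B=\{\bdx\in B \mid R(\bdx)=\bdx\}$ is compact.

Given $\bdx,\bdy\in\Pi\cap B$, let $\bdm=(\bdx+\bdy)/2$, $\bdd=(\bdx-\bdy)/2$
and $\bdz=R(\bdm)$. Then
\[ \bdx+\bdy-2\bdz ~=~ R(\bdm+\bdd)+R(\bdm-\bdd)-2R(\bdm). \]
The constant and linear terms cancel in Taylor's formula at $\bdm$, leaving a
vector of norm at most $M\|\bdd\|^2$, where $M>0$ bounds the second derivative
of $R$ on $B$.
Take $\gamma=M/4$. \qed

\section{Tubular Neighborhood Theorem}\label{s:tnt}

The next statement is \cite[Theorem 3]{Zeng}, with an explicit Lipschitz
constant added.

\begin{theorem}[Tubular Neighborhood Theorem]\label{t:tnt}
Every complex analytic manifold $\Pi\subset\cU$ is contained in an open set
$\Omega\subset\cU$ such that each $\bdb\in\Omega$ has exactly one nearest point
$\bdx_\bdb$ in $\Pi$.
The mapping $\bdb\mapsto\bdx_\bdb$ is locally Lipschitz continuous in $\Omega$,
with constant $4$.
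\end{theorem}

{\bf Proof.}
Fix $\bdu\in\Pi$ and take $B$ and $\gamma$ from Lemma~\ref{l:mid}.
Let $\Psi_\bdu$ be the open ball of radius $r$ about $\bdu$, where $r$ is at
most half the radius of $B$ and $16\gamma r\le 1$.
A point of $\Psi_\bdu$ is closer than $r$ to $\bdu$ and farther than $r$ from
every point outside $B$.
Since $\Pi\cap B$ is compact, the point has nearest points in $\Pi$, and they
all lie in $B$ within distance $r$ of it.

Let $\bdx$ and $\bdy$ be {\em any} nearest points of $\bda\in\Psi_\bdu$ and
$\bdb\in\Psi_\bdu$ respectively, so that $\|\bdx-\bdy\|\le r+2r+r=4r$.
Take $\bdz\in\Pi$ as in (\ref{mid}), and translate the whole configuration so
that $\bdz=\bdo$. Then
\[ \|\bdx+\bdy\|\le\gamma\,\|\bdx-\bdy\|^2\le r
\qquad\mbox{and}\qquad
\|\bda+\bdb\|\le\|\bdx+\bdy\|+2r\le 3r. \]
Because $\bdo\in\Pi$, we have $\|\bda-\bdx\|\le\|\bda\|$, that is,
$\|\bdx\|^2\le 2\ip{\bda}{\bdx}$.
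Likewise $\|\bdy\|^2\le 2\ip{\bdb}{\bdy}$. Therefore
\begin{align*}
\tfrac12\,\|\bdx-\bdy\|^2 ~\le~ \|\bdx\|^2+\|\bdy\|^2
&~\le~ 2\ip{\bda}{\bdx}+2\ip{\bdb}{\bdy}\\
&~=~ \ip{\bda-\bdb}{\bdx-\bdy}+\ip{\bda+\bdb}{\bdx+\bdy}\\
&~\le~ \|\bda-\bdb\|\,\|\bdx-\bdy\|+3r\gamma\,\|\bdx-\bdy\|^2.
\end{align*}
As $3r\gamma\le\frac14$, it follows that
\[ \|\bdx-\bdy\| ~\le~ 4\,\|\bda-\bdb\|. \]
For $\bda=\bdb$ this is uniqueness, and in general it is the Lipschitz bound in
$\Psi_\bdu$.
Let $\Omega$ be the union of the balls $\Psi_\bdu$ over $\bdu\in\Pi$. \qed

\section{The least squares problem}\label{s:ls}

The proof of the main theorem is now complete.
The least squares lemma that it bypasses \cite[Lemma 2]{Zeng} is also useful
in its own right, for models of the form $\bdf(\bdu,\bdv)=\bdo$.
We record that this lemma needs no iteration either.
The argument is the standard one for perturbations of a strongly convex
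function (cf.\ \cite[Chapter 4]{BS}), written with a common midpoint as above.

\begin{lemma}\label{l:ls}
Let $\bdf$ be a holomorphic mapping from a neighborhood of
$(\bdu_0,\bdv_0)\in\cU\times\cV$ to $\cW$ with $\bdf(\bdu_0,\bdv_0)=\bdo$.
Put $A=\bdf_\bdv(\bdu_0,\bdv_0)$ and $C=\bdf_\bdu(\bdu_0,\bdv_0)$, and assume
$A$ is injective.
There are open balls $\Psi$ and $\Phi$ about $\bdu_0$ and $\bdv_0$ with the
following properties.
\begin{itemize}
\item[\em (i)] For each $\bdu\in\Psi$, the function
$\bdv\mapsto\|\bdf(\bdu,\bdv)\|$ has exactly one local minimum point
$\pi(\bdu)$ in $\Phi$, and this point minimizes it over $\Phi$.
\item[\em (ii)] The mapping $\pi$ is Lipschitz continuous in $\Psi$, and
$\pi(\bdu_0)=\bdv_0$.
\item[\em (iii)] $\|\pi(\bdu)-\bdv_0\|\le
\|A^\dagger\|\,\|C\|\,\|\bdu-\bdu_0\|+O(\|\bdu-\bdu_0\|^2)$.
\end{itemize}
\end{lemma}

{\bf Proof.}
Regard $F_\bdu(\bdv)=\|\bdf(\bdu,\bdv)\|^2$ as a smooth function of real
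variables.
Its Hessian in $\bdv$ at $(\bdu_0,\bdv_0)$ is the positive definite form
$\bdd\mapsto 2\|A\bdd\|^2$.
For small balls $\Psi$ and $\Phi$ there are thus constants $c,L>0$ such that
\begin{equation}\label{cvx}
F_\bda(\bdv) ~\ge~ F_\bda(\bdm)+\ip{\nabla F_\bda(\bdm)}{\bdv-\bdm}
+c\,\|\bdv-\bdm\|^2
\end{equation}
and $\|\nabla F_\bda(\bdm)-\nabla F_\bdb(\bdm)\|\le L\|\bda-\bdb\|$ for all
$\bda,\bdb\in\Psi$ and $\bdv,\bdm\in\overline\Phi$.

By (\ref{cvx}), the inequality $F_\bda>F_\bda(\bdv_0)$ holds on the compact
boundary of $\Phi$ for $\bda=\bdu_0$.
After shrinking $\Psi$, it holds there for all $\bda\in\Psi$.
So the minimum of $F_\bda$ over $\overline\Phi$ is attained in $\Phi$.
At any local minimum point in $\Phi$ the gradient vanishes, and (\ref{cvx})
makes that point the strict minimum point over $\Phi$.
This proves (i) and $\pi(\bdu_0)=\bdv_0$.

Let $\bdm$ be the midpoint of $\bdv=\pi(\bda)$ and $\bdw=\pi(\bdb)$.
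Insert $F_\bda(\bdv)\le F_\bda(\bdm)$ and $F_\bdb(\bdw)\le F_\bdb(\bdm)$ in
the corresponding instances of (\ref{cvx}) and add them. We get
\[ c\,\|\bdv-\bdw\|^2 ~\le~
\ip{\nabla F_\bdb(\bdm)-\nabla F_\bda(\bdm)}{\bdv-\bdw}
~\le~ L\,\|\bda-\bdb\|\,\|\bdv-\bdw\|, \]
which gives (ii).

Finally, let $\delta=\|\bdu-\bdu_0\|$, so that $\pi(\bdu)-\bdv_0=O(\delta)$.
Expanding the normal equation
$\bdf_\bdv(\bdu,\pi(\bdu))^\h\,\bdf(\bdu,\pi(\bdu))=\bdo$ at
$(\bdu_0,\bdv_0)$ yields
\[ A^\h\big(A(\pi(\bdu)-\bdv_0)+C(\bdu-\bdu_0)\big) ~=~ O(\delta^2). \]
Hence $\pi(\bdu)-\bdv_0=-A^\dagger C(\bdu-\bdu_0)+O(\delta^2)$, and (iii)
follows. \qed

\section{Concluding remarks and examples}\label{s:end}

Existence of nearest points is a matter of compactness, and proofs of
Theorem~\ref{t:tnt} differ in how they reach uniqueness and Lipschitz
continuity.
The following three all begin by differentiating the distance, to show that
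$\bda-\bdx$ is orthogonal to the tangent space at a nearest point $\bdx$.
\begin{itemize}
\item The proof in \cite{Zeng} then shows that the Gauss-Newton iteration
contracts toward $\bdx$ in a chart, and estimates how one step depends on the
data.
\item The textbook proof makes the normal vectors into a manifold, checks that
the endpoint mapping has an invertible differential along the zero section,
and applies the inverse function theorem.
\item The proof in Federer's style bounds the distance from $\bdy-\bdx$ to
the tangent space at $\bdx$ by a multiple of $\|\bdx-\bdy\|^2$, deduces a bound
on $\ip{\bda-\bdx}{\bdy-\bdx}$, and adds the same bound at $\bdy$.
\end{itemize}
The third is already short, and our proof shares with it a quadratic estimate
and the addition of two inequalities.
What we remove is the passage through tangent spaces and orthogonality.
The minimality of $\bdx$ and $\bdy$ is used in the main estimate only against
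one explicit point $\bdz$, and the distance is never differentiated.
The price is that the other routes give more than the theorem asserts: the
second gives smoothness of the projection, and the third gives Lipschitz
constants tending to $1$ near $\Pi$.

Holomorphy entered only through the bound on the second derivative of $R$.
The same proof therefore covers every subset of a real Euclidean space that
admits a $C^2$ local retraction at each point.
When a retraction is known, the proof also gives a radius for the
neighborhood, as the first example shows.

\begin{example}\em
For $\kappa>0$, the parabola $\{(s,\kappa s^2)\mid s\in\CC\}$ has the
retraction $R(s,t)=(s,\kappa s^2)$ on all of $\CC^2$.
For its points $\bdx,\bdy$ with parameters $s_1,s_2$, we have
\[ \bdx+\bdy-2\bdz ~=~ \big(0,\ \tfrac{\kappa}{2}\,(s_1-s_2)^2\big). \]
So $\gamma=\kappa/2$ and $r=1/(8\kappa)$ are admissible at every point.
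For real $t>1/(2\kappa)$, the point $(0,t)$ has two nearest points, given by
$\kappa s^2=t-1/(2\kappa)$.
At the vertex, our radius is thus within a factor $4$ of the best possible.
\end{example}

\begin{example}\em
Consider the matrices of rank $k$ in $\CC^{m\times n}$ with the Frobenius norm.
After a permutation of rows and columns, a given one has an invertible leading
$k\times k$ block.
On the open set where this block is invertible, the holomorphic mapping
\[ R:\ \begin{bmatrix} G_{11} & G_{12}\\ G_{21} & G_{22}\end{bmatrix}
~\longmapsto~
\begin{bmatrix} G_{11} & G_{12}\\ G_{21} & G_{21}G_{11}^{-1}G_{12}\end{bmatrix}
\]
takes values of rank $k$ and fixes every matrix of rank $k$.
The proofs of Lemma~\ref{l:mid} and Theorem~\ref{t:tnt} apply to this $R$
directly, with no need to check first that these matrices form a manifold.
\end{example}

\end{document}
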